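# The Kernelized Batch Perceptron Without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Stochastic Batch Perceptron needs to be stochastic. Among methods that read the kernel matrix by rows, it does. In general it does not: we give a deterministic algorithm that trains a soft-margin kernel SVM with the same $O(n/\epsilon^2)$ kernel evaluations, and show that no deterministic algorithm does better. The evaluations can be made in $\tilde O(\epsilon^{-2/3})$ rounds. With $o(\epsilon^{-2/3})$ rounds, even a randomized algorithm must read a constant fraction of the matrix.

## 1. Introduction

The batch Perceptron maximizes the margin on separable data by repeatedly adding the worst-classified example to its predictor. It is deterministic, and each step uses one row of the kernel matrix. Cotter, Shalev-Shwartz and Srebro (2012) extended it to non-separable data. Their Stochastic Batch Perceptron (SBP) adds a *random* margin violator, and optimizes the soft margin on $n$ examples to within $\epsilon$ using $O(n/\epsilon^2)$ kernel evaluations. They attribute the extension to this use of randomness.

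Is the randomness necessary? There is good reason to think so. An exact supergradient averages over all the violators, and a single step along it can require $\Omega(n^2)$ evaluations. We show that the obstacle is real for every method that, like the SBP, reads whole rows. At a fixed constant accuracy, a deterministic row method needs $\Omega(n)$ rows, where the SBP needs $O(1)$.

Our main result is that the obstacle disappears if one may also inspect small principal submatrices. We construct a deterministic replacement for the sampling step of the SBP, whose cost in kernel evaluations is of the same order as the rest of the algorithm. The resulting *Deterministic Batch Perceptron* (DBP) uses $O(n/\epsilon^2)$ evaluations for every amount of slack, with no logarithmic loss and no probability of failure. This is optimal among deterministic algorithms.

The same sampler lets us ask how much of the SBP's sequential structure is needed. The SBP makes its evaluations in $O(\epsilon^{-2})$ rounds, each depending on the last. We reduce this to $\tilde O(\epsilon^{-2/3})$, still deterministically and with $O(n/\epsilon^2)$ evaluations. Below a constant times $\epsilon^{-2/3}$ rounds, the cost jumps to $\Omega(n^2)$.

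## 2. Setup and Formulations

We are given examples $(x_i,y_i)$ for $i=1,\dots,n$, with $n\ge3$ and $y_i=\pm1$. We have black-box access to a kernel $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ satisfying $K(x,x)\le1$. Write
$$z_i=y_i\Phi(x_i),\qquad Q_{ij}=\langle z_i,z_j\rangle,\qquad Z\alpha=\sum_i\alpha_iz_i .$$
Each entry of $Q$ costs one kernel evaluation.

The SBP works with the slack-constrained objective of Hazan, Koren and Srebro (2011). For a given $\nu\ge0$, this is
$$f(w)=\max_{\xi\succeq0,\ \mathbf 1^T\xi\le n\nu}\ \min_i\ \big(\langle w,z_i\rangle+\xi_i\big),\qquad f^*=\max_{\|w\|\le1}f(w).\tag{2.1}$$
As $\nu$ varies, the rescaled maximizers trace out the SVM tradeoff between norm and hinge loss. The case $\nu=0$ is the hard-margin problem. By the minimax theorem,
$$f(w)=\min_{p\in\mathcal P}\ \langle w,Zp\rangle+\psi(p),\qquad\psi(p)=n\nu\|p\|_\infty,\tag{2.2}$$
where $\mathcal P$ is the probability simplex. In particular, $f$ is concave and 1-Lipschitz.

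For $0<\epsilon\le1/2$, an **$\epsilon$-solution** is a vector $\alpha\in\mathbb R^n$ such that $w=Z\alpha$ satisfies $\|w\|\le1$ and $f(w)\ge f^*-\epsilon$. A **round** is a set of entries of $Q$, all chosen before any of them is seen. A **row method** evaluates only diagonal entries and complete rows. Arithmetic on real numbers is taken to be exact.

## 3. The Deterministic Batch Perceptron

### 3.1 Warmup: What the Random Choice Provides

Consider the SBP with a constant step size, started from $w_1=0$. Iteration $t$ holds the responses $c_{t,i}=\langle w_t,z_i\rangle$. From these, a water-filling procedure finds a minimizer $p_t$ of (2.2) at $w_t$ in $O(n)$ time (Cotter et al., 2012, Section 3.2). The algorithm then draws $i_t\sim p_t$ and sets
$$w_{t+1}=\Pi\big(w_t+z_{i_t}/\sqrt T\big),\tag{3.1}$$
where $\Pi$ projects onto the unit ball. Row $i_t$ of $Q$ suffices to update the norm and the responses. The analysis uses only one property of the draws.

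**Lemma 3.1** (Proof in Appendix B). *Let $\phi_{t,i}=(z_i,c_{t,i})$. However the indices $i_t$ are chosen, the average $\bar w$ of $w_1,\dots,w_T$ satisfies*
$$f^*-f(\bar w)\le\frac1{\sqrt T}+\frac{\sqrt2}{T}\,\Big\|\sum_{t=1}^T\Big(\phi_{t,i_t}-\sum_ip_{t,i}\phi_{t,i}\Big)\Big\|.$$

Random draws keep the accumulated error on the right at $O(\sqrt T)$. So does herding (Welling, 2009), which picks the index least correlated with the error so far. But the error contains the dense averages $Zp_t$, so computing those correlations can take all of $Q$.

We therefore study the following **sampling task**. There are at most $T$ calls. Call $t$ supplies a distribution $p_t$ and vectors $\phi_{t,1},\dots,\phi_{t,n}$ of norm at most $G$ in a Hilbert space. These may depend arbitrarily on earlier answers. We require that, for $s\le t$, the product $\langle\phi_{s,i},\phi_{t,j}\rangle$ be computable at call $t$ from $Q_{ij}$ and information already held. The answer should be a sparse distribution $\hat p_t$ that keeps the *accumulated error*
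$$\Big\|\sum_t\sum_i(\hat p_{t,i}-p_{t,i})\,\phi_{t,i}\Big\|$$
small. In Lemma 3.1 we have $G=\sqrt2$, and the products are $Q_{ij}+c_{s,i}c_{t,j}$.

### 3.2 Herding Within Groups

Our building block makes a distribution somewhat sparser. A **filter** has integer parameters $(n',J,N)$, where $n'$ bounds the number of distinct indices it will ever receive. It keeps $J$ initially empty groups, each of capacity $b=\lceil n'/J\rceil$. Each group $A$ has an error vector $E_A$, initially zero. Both the groups and their error vectors persist between calls.

Given a distribution $q$ at call $t$, the filter builds its output $q'$ from zero as follows.

1. Put each previously unseen index in the support of $q$ into a group that has room. Evaluate all missing entries $Q_{ij}$ with $i$ and $j$ in the same group.
2. For each group $A$ of mass $\pi=q(A)>0$, let $k=\lceil N\pi\rceil$ and $\bar\phi=\sum_{i\in A}q_i\phi_{t,i}/\pi$. Repeat $k$ times:
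   - choose $i\in A$ with $q_i>0$ minimizing $\langle E_A,\phi_{t,i}\rangle$;
   - add $\pi/k$ to $q'_i$, and add $(\pi/k)(\phi_{t,i}-\bar\phi)$ to $E_A$.

Step 2 needs no kernel evaluations, because $E_A$ is a known combination of vectors $\phi_{s,j}$ with $j\in A$.

**Lemma 3.2** (Proof in Appendix B). *Each call to a filter takes one round and returns a distribution on at most $N+J$ indices. Over $T$ calls, the filter makes at most $n'b$ evaluations, and the accumulated error between its inputs and outputs is at most $2G\sqrt{JT/N}$.*

### 3.3 A Cascade of Filters

A single filter cannot be both cheap and very sparse, since cheapness requires many groups and accuracy requires $N\gtrsim J$. However, over the *entire run* a filter passes on at most $(N+J)T$ distinct indices. We do not know in advance which they will be, but a second filter can assign them to groups as they arrive. Having fewer indices to handle, it can afford larger groups and higher accuracy. Repeating this makes both the costs and the errors summable.

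**Lemma 3.3** (Proof in Appendix B). *Let $m,T\ge1$ be integers, let $B\ge16$, and put $h=\max(1,\log_Bn)$. There is a deterministic sampler whose answers are each supported on at most $m$ indices, and whose accumulated error over $T$ calls is at most*
$$9G\sqrt{T/m}.$$
*It makes $O(BnmT)$ kernel evaluations in total, and uses $O(\log 2h)$ rounds per call.*

Up to the constant, this is the error bound for $m$ independent draws per call. With $B=16$, the cost is of the same order as reading one row per draw.

### 3.4 Putting it Together

The DBP is iteration (3.1), with $i_t$ supplied by this sampler for $m=1$ and $B=16$. Lemmas 3.1 and 3.3 give $f^*-f(\bar w)\le19/\sqrt T$ after $O(nT)$ evaluations. In Appendix A we add a few more filters to control the arithmetic, which changes the constant to 23.

**Theorem 3.4.** *For every training set, every $\nu\ge0$ and every $T\ge2$, the DBP returns $\bar w$ with $\|\bar w\|\le1$ and*
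$$f(\bar w)\ge f^*-23/\sqrt T .$$
*It therefore finds an $\epsilon$-solution deterministically, with $O(1/\epsilon^2)$ support vectors, using $O(n/\epsilon^2)$ kernel evaluations and $O(n\epsilon^{-2}\log^3(1/\epsilon))$ arithmetic operations.*

### 3.5 Using Fewer Rounds

To save rounds, we read many rows at a time and optimize over their span. Suppose that the rows indexed by $S$ have been read. Let $V=\operatorname{span}\{z_i:i\in S\}$, and let $P_V$ be the orthogonal projection onto $V$. Every product $\langle z_i,P_Vz_j\rangle=Q_{iS}Q_{SS}^{+}Q_{Sj}$ is then known. Hence, without further evaluations, we can find
$$F(V)=\max_{w\in V,\ \|w\|\le1}f(w)=\min_{p\in\mathcal P}\ \|P_VZp\|+\psi(p)\tag{3.2}$$
and a maximizing $w$. The second equality is again the minimax theorem.

A **phase** has parameters $\delta,T,m$. It starts from the current span $V_0$, sets the target $\tau=F(V_0)+\delta$, and creates a new sampler for $T+1$ calls. Writing $P_t$ for $P_{V_t}$, it does the following for $t=0,\dots,T$.

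1. If $F(V_t)>\tau$, end the phase.
2. Let $p_t$ have maximum entropy in $C_t=\{p\in\mathcal P:\|P_tZp\|+\psi(p)\le\tau\}$. This set is nonempty by (3.2).
3. Obtain $\hat p_t$ from the sampler, using the vectors (C.1) of Appendix C. Read the rows in its support, and add those examples to the span to form $V_{t+1}$.

The analysis rests on two facts. The sets $C_t$ shrink, so $p_t$ usually moves little, and $Zp_t$ then lies almost inside $V_t$. Also, the directions added at different iterations are orthogonal, while the optimal predictor must be correlated with them on average.

**Lemma 3.5** (Proof in Appendix C). *With $B$ and $h$ as in Lemma 3.3, take*
$$T=\big\lceil(24h/\delta)^{2/3}\big\rceil,\qquad m=\big\lceil180^2B/(\delta^2T)\big\rceil .$$
*If $f^*\ge F(V_0)+2\delta$, the phase ends with a span $V$ such that $F(V)>F(V_0)+\delta$.*

Running phases with geometrically decreasing $\delta$ gives the following.

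**Theorem 3.6** (Proof in Appendix C). *For every $\nu\ge0$, an $\epsilon$-solution can be found deterministically with either of the following costs:*

1. *$O(n/\epsilon^2)$ kernel evaluations in $O\big((\epsilon^{-1}\log n)^{2/3}\log\log n\big)$ rounds;*
2. *for any fixed $\beta>0$, $O(n^{1+\beta}/\epsilon^2)$ kernel evaluations in $O(\epsilon^{-2/3})$ rounds.*

Between rounds, this algorithm solves convex programs on data it already holds. We do not bound that computation.

### 3.6 Including an Unregularized Bias

Suppose that both labels occur. Maximizing over an unregularized bias adds the constraint $\sum_iy_ip_i=0$ to the set $\mathcal P$ in (2.2). Our convergence proofs use only that $\mathcal P$ is a nonempty closed convex subset of the simplex. The minimizer in (2.2) can still be found in linear time (Cotter et al., 2012, Section 3.6). Theorems 3.4 and 3.6 therefore hold unchanged.

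## 4. Lower Bounds

Both bounds concern Problem (2.1), and both allow dense output vectors $\alpha$ with entries of either sign. The first shows that the DBP's evaluation count is optimal, and that its use of entries outside complete rows is essential.

**Theorem 4.1** (Proof in Appendix D.1). *Let $\epsilon\le1/200$ and $n\ge\epsilon^{-2}$. There is a $\nu=\Theta(\epsilon)$ for which every deterministic algorithm that always returns an $\epsilon$-solution makes $\Omega(n/\epsilon^2)$ evaluations on some input. If it is a row method, it reads more than $n/12$ rows on some input.*

The second shows that the exponent $2/3$ cannot be improved, even with randomness and a far larger budget.

**Theorem 4.2** (Proof in Appendix D.2). *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c$, $n\ge\epsilon^{-2}$ and $\nu=0$. Every randomized algorithm that makes at most $cn^2$ evaluations in at most $c\epsilon^{-2/3}$ rounds fails, on some input, to return an $\epsilon$-solution with probability at least $1/2$.*

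For example, if $n\ge\epsilon^{-3}$, then a sufficiently large constant times $\epsilon^{-2/3}$ rounds permits $O(n^{11/6})$ evaluations, by Theorem 3.6 with $\beta=1/6$. A sufficiently small constant forces $\Omega(n^2)$.

## 5. Relationship to Other Methods

**Table 1.** Worst-case cost of an $\epsilon$-solution, for small $\epsilon$ and $n\ge\epsilon^{-2}$. Randomized methods succeed with probability $2/3$.

| Method | Kernel evaluations | Rounds |
|---|---|---|
| SBP (randomized) | $O(n/\epsilon^2)$ | $O(\epsilon^{-2})$ |
| DBP (deterministic) | $O(n/\epsilon^2)$ | $\tilde O(\epsilon^{-2})$ |
| Section 3.5 (deterministic) | $O(n/\epsilon^2)$ | $\tilde O(\epsilon^{-2/3})$ |
| Any deterministic method | $\Omega(n/\epsilon^2)$ | unlimited |
| Any deterministic row method | $\Omega(n^2)$ | unlimited |
| Any method | $\Omega(n^2)$ | at most $c\epsilon^{-2/3}$ |

### 5.1 Deterministic SVM Solvers

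For $\nu=0$, the batch Perceptron and Frank–Wolfe methods (Gärtner and Jaggi, 2009) are already deterministic and use one row per step. With slack, exact gradient methods such as that of Mirrokni et al. (2017) multiply the kernel matrix by possibly dense vectors. Decomposition methods such as SMO (Platt, 1998), when run without shrinking, are row methods. Theorem 4.1 applies to them under any deterministic working set rule. We know of no earlier deterministic $O(n/\epsilon^2)$ bound that holds for all $\nu$.

### 5.2 Herding and Coresets

The greedy step inside a filter is kernel herding (Welling, 2009; Chen, Welling and Smola, 2010). The cascade borrows from merge-and-reduce (Chazelle and Matoušek, 1996). Karnin and Liberty (2019) combine greedy balancing with merge-and-reduce to compress a *fixed* kernel mean deterministically. Lu, Guo and De Sa (2022) use herding on explicit gradients to order the examples in SGD.

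Compressing each supergradient separately to accuracy $\epsilon$ leaves $O(\epsilon^{-2})$ examples per step, and so gives only an $O(n/\epsilon^4)$ algorithm. Our sampler differs in carrying its errors across a sequence of adaptively chosen distributions. This is what permits one example per step.

### 5.3 Accelerated and Totally Corrective Methods

The exponent $2/3$ is known in other oracle models. It arises in minimizing a maximum of losses (Carmon et al., 2021). It is also the exponent for deterministic hard-margin classification from products with the feature matrix (Kornowski and Shamir, 2025; Karmarkar, O'Carroll and Sidford, 2026a). Karmarkar et al. (2026b) attain it in parallel depth, using randomness and explicit features. In the kernel model, the direct simulation of dense matrix-vector products takes $\Theta(n^2)$ evaluations.

The closest result to Theorem 3.6 is that of Carmon and Hausler (2022). Their randomized method for distributionally robust objectives makes $\tilde O(\epsilon^{-2/3})$ passes and uses $\tilde O(\epsilon^{-2})$ sampled gradients. Kernelizing it should give a randomized analogue of our theorem with additional logarithmic factors. What we add is determinism, an evaluation count free of logarithms, and the quadratic lower bound. Our maximum entropy step is borrowed from totally corrective boosting (Warmuth, Liao and Rätsch, 2006).

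### 5.4 Kernel Query Lower Bounds

Cesa-Bianchi, Mansour and Shamir (2015) and Fernandez, Woodruff and Yasuda (2019) prove lower bounds by hiding clusters of identical examples. Theorem 4.1 uses the same device, with clusters chosen after seeing the algorithm's output. Theorem 4.2 uses a chain of consecutive differences, as in the classical lower bounds for first-order methods (Nesterov, 2004). We hide the chain in a random permutation of all the examples.

## 6. Summary and Discussion

The guarantee of the Stochastic Batch Perceptron can be attained without randomness, but only by reading kernel entries outside complete rows. For small $\epsilon$ and $n\ge\epsilon^{-2}$, the worst-case deterministic complexity is $\Theta(n/\epsilon^2)$ evaluations. About $\epsilon^{-2/3}$ rounds suffice to attain it, and substantially fewer force a quadratic cost.

Our results are theoretical, and we have not optimized constants or run experiments. The DBP stores $O(n/\epsilon^2)$ kernel entries, whereas the SBP needs $O(n)$ memory, and we do not know whether this difference is necessary. It is also open whether the logarithmic factors in the first part of Theorem 3.6 can be removed.

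## References

- Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. NeurIPS, 2022.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT, 2021.
- N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. COLT, 2015.
- B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 1996.
- Y. Chen, M. Welling and A. Smola. Super-samples from kernel herding. UAI, 2010.
- A. Cotter, S. Shalev-Shwartz and N. Srebro. The kernelized stochastic batch Perceptron. ICML, 2012. arXiv:1204.0566.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- M. Fernandez, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. ICML, 2019.
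- B. Gärtner and M. Jaggi. Coresets for polytope distance. SoCG, 2009.
- E. Hazan, T. Koren and N. Srebro. Beating SGD: learning SVMs in sublinear time. NIPS, 2011.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. 2026a.
- I. Karmarkar, L. O'Carroll and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. COLT, 2025.
- Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.
- V. Mirrokni, R. Paes Leme, A. Vladu and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. ICML, 2017.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
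- J. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods*, 1998.
- M. Warmuth, J. Liao and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. ICML, 2006.
- M. Welling. Herding dynamical weights to learn. ICML, 2009.

## A. Implementation Details

### A.1 The Sampler

Put $M=mT$ and define
$$B_\ell=B^{(3/2)^{\ell-1}},\qquad J_\ell=\lceil n/(MB_\ell)\rceil .$$
Let $L$ be the first $\ell\ge1$ with $J_\ell=1$. Set
$$N_\ell=2^{\ell-1}mJ_\ell\quad(\ell<L),\qquad N_L=m,\qquad n_1=n,\qquad n_{\ell+1}=2N_\ell T .$$
The sampler of Lemma 3.3 passes $p_t$ through the filters $(n_\ell,J_\ell,N_\ell)$ for $\ell=1,\dots,L$ in order, and returns the last output. We write $b_\ell=\lceil n_\ell/J_\ell\rceil$ for the capacities.

### A.2 Arithmetic Cost, and Proof of Theorem 3.4

Take $m=1$, $B=16$ and $\phi_{t,i}=(z_i,c_{t,i})$. Let $H=\lceil\log_2T\rceil$. In front of the sampler, place $H$ further filters, in the order $j=H,\dots,1$, with parameters
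$$n'=n,\qquad J^{(j)}=\lceil2^jn/T\rceil,\qquad N^{(j)}=H^2J^{(j)} .$$
Their capacities are at most $\lceil T/2^j\rceil$, so together they make at most $n(T+H)$ evaluations. By Lemma 3.2, each contributes error at most $2G\sqrt T/H$. The total error is thus at most $11\sqrt{2T}$, and Lemma 3.1 gives the bound $23/\sqrt T$.

Store each $E_A$ as $(\sum_{i\in A}\beta_iz_i,\,e)$, together with the products of its first component with $z_j$ for all $j\in A$. Each of the following then takes $O(b)$ operations:

- admitting a new member;
- adding one input index's contribution to $\bar\phi$ and to the products of its first component with the members;
- making one greedy choice and the ensuing update.

A call whose input has support size $s$ therefore costs $O((s+N+J)b)$.

For each added filter, and for the first filter of the sampler, we have $s+N=O(H^2J)$. For $j=H$ this holds because $J^{(H)}\ge n$. For the others it holds because the preceding filter has at most $32J$ groups. Also $Jb\le n+J\le3n$. Each of these $H+1$ filters thus costs $O(nH^2)$ per call.

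For filter $\ell+1$ of the sampler, $s+N_{\ell+1}+J_{\ell+1}=O(N_\ell)$. Its cost over the whole run is $O(n_{\ell+1}b_{\ell+1})$, and these terms sum to $O(nT)$ by (B.1) below. Water-filling and the update (3.1) take $O(n)$ per iteration. The total is $O(nT\log^3T)$, and we take $T=\lceil(23/\epsilon)^2\rceil$. ∎

## B. Proofs of Lemmas 3.1, 3.2 and 3.3

**Proof of Lemma 3.1.** Let $u$ maximize (2.1), and let $\eta=1/\sqrt T$. Projection does not increase the distance to $u$, so
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\eta\langle u-w_t,z_{i_t}\rangle+\eta^2 .$$
Summing gives $\sum_t\langle u-w_t,z_{i_t}\rangle\le\sqrt T$. By (2.2) and the optimality of $p_t$ at $w_t$,
$$f(u)-f(w_t)\le\langle u-w_t,Zp_t\rangle=\langle u-w_t,z_{i_t}\rangle+\Big\langle(u,-1),\ \sum_ip_{t,i}\phi_{t,i}-\phi_{t,i_t}\Big\rangle .$$
Average over $t$, and use $\|(u,-1)\|\le\sqrt2$ and the concavity of $f$. ∎

**Proof of Lemma 3.2.** The mass of each group is preserved, and a call makes $\sum_A\lceil Nq(A)\rceil\le N+J$ choices. All evaluations occur in step 1, and each index is evaluated against at most $b$ indices, itself included.

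The vector $\bar\phi$ is an average of the candidates, so the chosen index satisfies $\langle E_A,\phi_{t,i}-\bar\phi\rangle\le0$. One choice therefore increases $\|E_A\|^2$ by at most $4G^2\pi^2/k^2$. One call increases it by at most $4G^2\pi^2/k\le4G^2\pi/N$. The masses in each call sum to one, so at the end
$$\sum_A\|E_A\|^2\le4G^2T/N .$$
The accumulated error equals $\|\sum_AE_A\|$, which is at most $2G\sqrt{JT/N}$ by Cauchy–Schwarz. ∎

**Proof of Lemma 3.3.** We use the sampler of Appendix A.1. For $\ell<L$, filter $\ell$ outputs at most $N_\ell+J_\ell\le2N_\ell$ indices per call, so $n_{\ell+1}$ is a valid bound for the next filter. The last filter has one group, of mass one, and makes exactly $m$ choices per call.

By Lemma 3.2 and the triangle inequality, the accumulated error is at most
$$2G\sqrt{T/m}\,\Big(1+\sum_{\ell\ge1}2^{-(\ell-1)/2}\Big)\le9G\sqrt{T/m}.$$

The first filter makes at most $n(MB+1)$ evaluations. For $\ell<L$ we have $n/(MB_\ell)>1$. Hence $J_\ell\le2n/(MB_\ell)$ and $n_{\ell+1}\le2^{\ell+1}n/B_\ell$. Since $J_{\ell+1}\ge n/(MB_\ell^{3/2})$, the remaining filters cost at most
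$$\sum_{\ell<L}n_{\ell+1}b_{\ell+1}\le\sum_{\ell<L}\Big(\frac{n_{\ell+1}^2}{J_{\ell+1}}+n_{\ell+1}\Big)\le2nM\sum_{\ell\ge1}\frac{4^{\ell+1}}{\sqrt{B_\ell}}=O(nM).\tag{B.1}$$
The series is bounded by an absolute constant because $B_\ell\ge16^{(3/2)^{\ell-1}}$.

Finally, $J_\ell=1$ once $(3/2)^{\ell-1}\ge h$. A call therefore takes $L=O(\log2h)$ rounds. ∎

## C. Proofs of Lemma 3.5 and Theorem 3.6

We use two standard facts about relative entropy.

- If $p$ maximizes the entropy $\mathrm{Ent}$ over a convex set of distributions containing $q$, then $\mathrm{KL}(q\|p)\le\mathrm{Ent}(p)-\mathrm{Ent}(q)$ (Csiszár, 1975).
- For any distributions $p,q$ and any function $X$, we have $\mathbb E_qX\le\mathrm{KL}(q\|p)+\ln\mathbb E_pe^X$. This follows from Jensen's inequality.

We first specify the vectors given to the sampler. Let $a_0=0$. For $t\ge1$, let $a_t=1$ if $\mathrm{KL}(p_t\|p_{t-1})\le2\ln n/T$, and let $a_t=0$ otherwise. With $e_0,\dots,e_T$ orthonormal and $\chi_i=(z_i,\ z_i\otimes z_i)$, put
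$$\phi_{t,i}=\big(a_t(I-P_t)z_i,\ \ e_t\otimes\chi_i\big).\tag{C.1}$$
These have norm at most $\sqrt3$. Since the spans are nested, for $s\le t$ we have
$$\langle\phi_{s,i},\phi_{t,j}\rangle=a_sa_t\big(Q_{ij}-\langle z_i,P_tz_j\rangle\big)+\mathbf 1_{s=t}\,(Q_{ij}+Q_{ij}^2).$$
This is computable from $Q_{ij}$ and the rows already read, as the sampling task requires.

**Proof of Lemma 3.5.** Suppose that $f^*\ge\tau+\delta$ but the test in step 1 never succeeds. Define
$$g_t=(I-P_t)Zp_t,\qquad\hat g_t=(I-P_t)Z\hat p_t,\qquad\rho_t=\Big\|\sum_i(\hat p_{t,i}-p_{t,i})\chi_i\Big\| .$$
The sampler's error is at most $9\sqrt{3(T+1)/m}\le\Gamma:=24\sqrt{T/m}$. The two components of (C.1) then give
$$\Big\|\sum_ta_t(\hat g_t-g_t)\Big\|\le\Gamma,\qquad\sum_{t=0}^T\rho_t^2\le\Gamma^2 .\tag{C.2}$$

*At least half of the iterations have $a_t=1$.* The sets $C_t$ are convex. They decrease with $t$, because $\|P_tZp\|$ is nondecreasing in $t$. The first entropy fact gives $\sum_{t=1}^T\mathrm{KL}(p_t\|p_{t-1})\le\ln n$, and so $\sum_ta_t\ge T/2$.

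*Each $g_t$ is correlated with the optimum.* Let $u$ maximize (2.1). By (2.2) and $p_t\in C_t$,
$$\tau+\delta\le\langle u,Zp_t\rangle+\psi(p_t)\le\langle u,g_t\rangle+\|P_tZp_t\|+\psi(p_t)\le\langle u,g_t\rangle+\tau .$$
Thus $\langle u,g_t\rangle\ge\delta$. The vectors $\hat g_t$ lie in $V_{t+1}\cap V_t^\perp$, so they are mutually orthogonal. Together with (C.2), this yields
$$\frac{\delta T}2\le\Big\|\sum_ta_tg_t\Big\|\le\Gamma+\Big(\sum_ta_t\|\hat g_t\|^2\Big)^{1/2}.\tag{C.3}$$

*The vector $\hat g_t$ is short when $a_t=1$.* Suppose that $t\ge1$ and $g_t\ne0$. Let $\zeta=g_t/\|g_t\|$ and $X_i=\langle\zeta,z_i\rangle\in[-1,1]$. Since $\zeta\perp V_t$, we have $\mathbb E_{p_t}X=\|g_t\|$, and $X$ vanishes on the support of $\hat p_{t-1}$. Taking the products of $\sum_i(p_{t-1,i}-\hat p_{t-1,i})\chi_i$ with the unit vectors $(\zeta,0)$ and $(0,\zeta\otimes\zeta)$ shows that
$$\mathbb E_{p_{t-1}}X\le\rho_{t-1},\qquad\mathbb E_{p_{t-1}}X^2\le\rho_{t-1}.$$
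Let $\lambda=\frac12\ln B>1$. For $|x|\le1$, the power series gives $e^{\lambda x}\le1+\lambda x+(e^\lambda-1-\lambda)x^2$. Applying the second entropy fact to $\lambda X$,
$$\lambda\|g_t\|\le\mathrm{KL}(p_t\|p_{t-1})+(\sqrt B-1)\rho_{t-1}.$$
This also holds when $g_t=0$. Since $\|\hat g_t-g_t\|\le\rho_t$, whenever $a_t=1$ we obtain
$$\|\hat g_t\|\le4h/T+(\sqrt B-1)\rho_{t-1}+\rho_t .$$

Substitute this into (C.3), and use Minkowski's inequality and (C.2):
$$\frac{\delta T}2\le\frac{4h}{\sqrt T}+(1+\sqrt B)\,\Gamma .$$
As $1+\sqrt B\le\frac54\sqrt B$, it follows that
$$\delta\le\frac{8h}{T^{3/2}}+60\sqrt{\frac B{mT}}\le\frac\delta3+\frac\delta3,$$
a contradiction. ∎

**Proof of Theorem 3.6.** We show that, for every $B\ge16$, it suffices to make $O(B^2n/\epsilon^2)$ evaluations in $O((h/\epsilon)^{2/3}\log2h)$ rounds. The two statements follow by taking $B=16$ and $B=\max(16,n^{\beta/2})$.

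If $h>\epsilon^{-2}$, then $\epsilon^{-2}<(h/\epsilon)^{2/3}$. In this case iteration (3.1), with the sampler of Lemma 3.3 for $m=1$, already meets both bounds.

Otherwise, start from $V=\{0\}$ and $\delta=1/3$. Since $f$ is 1-Lipschitz, $f^*-F(V)\le3\delta$. After one phase this gap is at most $2\delta$: either it was below $2\delta$ already, or Lemma 3.5 applies. Replace $\delta$ by $2\delta/3$, and repeat until $3\delta\le\epsilon$. Then return a maximizer of (3.2).

A phase takes $O(T\log2h)$ rounds. Including the rows it reads, it makes $O(BnmT)=O(B^2n/\delta^2+BnT)$ evaluations. These bounds sum geometrically over the phases, and $(h/\epsilon)^{2/3}\le\epsilon^{-2}$ in the present case. ∎

## D. Proofs of the Lower Bounds

Any vectors $z_i$ in the unit ball arise from a kernel, with any fixed labels, by taking $x_i=i$ and $\Phi(i)=y_iz_i$. We therefore describe only the $z_i$.

### D.1 Deterministic Algorithms

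**Proof of Theorem 4.1.** Set
$$d=\lfloor(200\epsilon)^{-2}\rfloor,\qquad D=48^2d,\qquad\gamma=1/\sqrt{2D},\qquad\nu=\gamma/12 .$$
Then $d\ge1$, $D\le n$, $\gamma>2\epsilon$ and $\gamma=\Theta(\epsilon)$.

Run the algorithm on $Q=I$. Let $\alpha$ be its output, and form the graph whose edges are the off-diagonal pairs it evaluates. We claim that no set $S$ of at least $11n/12$ vertices induces a subgraph of maximum degree less than $d$.

Suppose that $S$ is such a set. Split it into $S_1$ and $S_2$, each of size at least $n/3$, so that for some $a\ge0$ we have $|\alpha_i|\ge a$ on $S_1$ and $|\alpha_i|\le a$ on $S_2$. Partition both parts into independent sets, which we call clusters, as follows.

- Color $S_1$ greedily with $d$ colors, and split each color class according to whether $\alpha_i\ge0$. This gives at most $2d$ clusters.
- Color $S_2$ greedily with $d$ colors, and cut each class into pieces of size $\lceil n/D\rceil$, with at most one smaller piece per class. This gives at most $D+d$ clusters, each of size at most $2n/D$.

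Assign orthonormal vectors to the clusters and to the individual indices outside $S$. Let $z_i$ be the vector assigned to $i$ or to its cluster. The new Gram matrix agrees with $I$ on every evaluated entry, so the algorithm returns the same $\alpha$.

There are at most $2D$ clusters, so $\gamma$ times the sum of their vectors is feasible. Its responses are $\gamma$ on $S$ and zero elsewhere. The slack $n\nu$ suffices to raise all of them to $\gamma$, and hence $f^*\ge\gamma$.

Now consider $w=Z\alpha$. The coefficients in each cluster of $S_1$ share a sign, so Cauchy–Schwarz gives $1\ge\|w\|\ge(n/3)a/\sqrt{2d}$. Every response on $S_2$ is therefore at most
$$\frac{2n}D\,a\le\frac{6\sqrt{2d}}D=\frac\gamma4 .$$
Any allocation of slack gives some index in $S_2$ at most $3\nu=\gamma/4$. Thus $f(w)\le\gamma/2<f^*-\epsilon$, a contradiction. This proves the claim.

It follows that more than $n/12$ vertices have degree at least $d$, so the algorithm makes at least $nd/24$ evaluations. For a row method, the indices of the unread rows form an independent set, so more than $n/12$ rows are read. ∎

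### D.2 Algorithms with Few Rounds

Let $\sigma$ be a uniformly random permutation of $\{1,\dots,n\}$, and let $v_t=\sigma^t(1)$. We first show that the walk $v_0,v_1,\dots$ cannot be followed quickly.

**Lemma D.1.** *Let $\theta=1/80$. Suppose that a deterministic algorithm asks at most $\theta^2n^2$ questions of the form "is $\sigma(i)=j$?" in $r$ rounds, and outputs a set $\Lambda$ of at most $\ell$ indices. Then, for $1\le t\le n/8$,*
$$\Pr\{v_0,\dots,v_t\text{ are distinct and }v_t\in\Lambda\}\le\frac1{200}+\frac{8r}t+\frac{2\ell}n .$$

**Proof.** Call an index *heavy* once it occurs in more than $\theta n$ asked pairs. There are at most $2\theta n$ heavy indices. Let $\mathcal E_s$ consist of the ordered pairs asked in the first $s$ rounds, together with all pairs having an endpoint that is heavy by then. These pairs are *exposed*, and the history after round $s$ records the answer for each of them. The set $\mathcal E_s$ is determined by the history before round $s$, and
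$$|\mathcal E_s|\le\theta^2n^2+4\theta n^2\le5\theta n^2 .$$

An exposed pair $(i,\sigma(i))$ is a *known arc*. The known arcs partition the indices into cycles and directed paths. We call the paths *segments*, allowing single vertices. A history is *good* if it has at most $n/8$ known arcs. Every history preceding a good one is good.

*A bound for one arc.* Condition on a good history and on the presence of at most $n/8$ further specified arcs. Then $\sigma$ is uniform among the consistent permutations. Call an index *free* if its outgoing arc is neither known nor specified. There are at least $3n/4$ free indices. Let $i$ be free, and let $j$ have no known or specified incoming arc. We claim that
$$\Pr\{\sigma(i)=j\}\le2/n .\tag{D.1}$$
Neither $i$ nor $j$ is heavy. Hence at most $3\theta n$ exposed pairs begin at $i$, and at most $3\theta n$ end at $j$. Given a consistent $\sigma$ with $\sigma(i)=j$, exchange the images of $i$ and a free index $i'$, possibly equal to $i$. The result $\sigma'$ is consistent unless $(i,\sigma(i'))$ or $(i',j)$ is exposed. This leaves at least $3n/4-6\theta n\ge n/2$ choices of $i'$. The map $(\sigma,i')\mapsto\sigma'$ is injective, since $i'=\sigma'^{-1}(j)$. This proves (D.1).

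By iteration, given a good history, any $q\le n/8$ distinct pairs that are not known arcs are all arcs of $\sigma$ with probability at most $(2/n)^q$.

*The history is usually good.* In a round that starts from a good history, each asked pair not previously exposed is an arc with probability at most $2/n$. The expected total number of arcs found in this way is at most $2\theta^2n$. Heavy indices touch at most $4\theta n\le n/16$ arcs. By Markov's inequality, the history ceases to be good with probability at most $32\theta^2=1/200$.

*Each round makes little progress.* Let $R_s$ be the set of indices reachable from 1 along at most $t$ arcs known after round $s$. Fix a good history before round $s$, with its segments, and fix an index $x$.

If $x\in R_s\setminus R_{s-1}$, the simple path from 1 to $x$ uses $q$ newly known arcs $(i_1,j_1),\dots,(i_q,j_q)\in\mathcal E_s$, where $1\le q\le t$. Here $i_1$ ends the segment containing 1, each $i_{l+1}$ ends the segment starting at $j_l$, and $j_q$ starts the segment containing $x$. The sequence is therefore determined by $j_1,\dots,j_{q-1}$.

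The map $j_l\mapsto i_{l+1}$ is injective, and $(i_{l+1},j_{l+1})\in\mathcal E_s$. So each of the pairs $(j_1,j_2),(j_3,j_4),\dots$ has at most $5\theta n^2$ possible values. There are thus at most $(5\theta)^{\lfloor(q-1)/2\rfloor}n^{q-1}$ candidate sequences, and
$$\Pr\{x\in R_s\setminus R_{s-1}\}\le\frac2n\sum_{q\ge1}2^{q-1}(5\theta)^{\lfloor(q-1)/2\rfloor}=\frac2n\cdot\frac3{1-20\theta}=\frac8n .$$
A round that starts from a good history therefore adds at most 8 reachable indices in expectation. By Markov's inequality, with probability at most $8r/t$ the final history is good and $v_0,\dots,v_t$ are distinct and joined by known arcs.

*The output cannot guess ahead.* Fix a good final history, which determines $\Lambda$, and fix $x\in\Lambda$. Suppose that $v_0,\dots,v_t$ are distinct, that $v_t=x$, and that some arc of this walk is unknown. The last unknown arc enters the start $j$ of the segment containing $x$. It does so at time $t'=t-o\ge1$, where $o$ is the distance from $j$ to $x$ in that segment. Both $j$ and $t'$ are determined by the history and $x$. Conditioning further on $v_0,\dots,v_{t'-1}$ and applying (D.1), this event has probability at most $2/n$. A union bound over $\Lambda$ completes the proof. ∎

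**Proof of Theorem 4.2.** Let $k=\lfloor\epsilon^{-2/3}/192\rfloor$. Take $\epsilon$ small enough that $k\ge1$. Then $48k\le n/8$. With $e_0,e_1,\dots,e_n,e'_1,\dots,e'_n$ orthonormal, define
$$z_1=\frac{e_{\sigma(1)}}{96k},\qquad z_i=8\epsilon\,(e_0+e'_i)+\frac{e_{\sigma(i)}-e_i}2\quad(i\ge2).$$
All these vectors lie in the unit ball. Each $Q_{ij}$ is determined by whether $\sigma(i)=j$ and whether $\sigma(j)=i$, so an evaluation can be simulated by two questions. With probability $1-48k/n$, the indices $v_0,\dots,v_{48k}$ are distinct. Assume this in the next two steps.

*The optimal margin is at least $2\epsilon$.* Let
$$u=\frac{e_0}2+4\epsilon\sum_{t=1}^{48k}(48k+1-t)\,e_{v_t}.$$
Then $\|u\|^2\le\frac14+16\epsilon^2(48k)^3\le1$ and $\langle u,z_1\rangle=2\epsilon$. For $i\ge2$, we have $\langle u,e_{\sigma(i)}-e_i\rangle\ge-4\epsilon$, so $\langle u,z_i\rangle\ge4\epsilon-2\epsilon$. Hence $f^*\ge2\epsilon$.

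*An $\epsilon$-solution locates a distant point of the walk.* Let $w=Z\alpha$ be an $\epsilon$-solution, so that all its responses are at least $\epsilon$. Write $W_t=\langle w,e_{v_t}\rangle$. The response of $z_1$ gives $W_1\ge96k\epsilon$. For $1\le t<2k$, the response of $z_{v_t}$ gives
$$W_{t+1}\ge W_t+2\epsilon-16\sqrt2\,\epsilon\ge W_t-24\epsilon .$$
Thus $W_t\ge48k\epsilon$ for $1\le t\le2k$.

On the other hand, $W_t=(\alpha_{v_{t-1}}-\alpha_{v_t})/2$ for $2\le t\le2k$. Summing over $k<t\le2k$ gives $\alpha_{v_k}-\alpha_{v_{2k}}\ge96k^2\epsilon$. So $v_k$ or $v_{2k}$ belongs to
$$\Lambda=\{i\ge2:|\alpha_i|\ge48k^2\epsilon\}.$$
The coordinates $e'_i$ show that $\sum_{i\ge2}(8\epsilon\alpha_i)^2\le1$. Hence
$$|\Lambda|\le\ell:=(384k^2\epsilon^2)^{-2}=O(\epsilon^{-4/3}).$$

*Conclusion.* Consider an algorithm making at most $n^2/12800$ evaluations in $r\le k/64$ rounds, and fix its random bits. Form $\Lambda$ from its output, replacing it by the empty set if it has more than $\ell$ elements. Apply Lemma D.1 with $t=k$ and with $t=2k$. Since $n\ge\epsilon^{-2}$, the probability of success over $\sigma$ is at most
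$$\frac{48k}n+2\Big(\frac1{200}+\frac{8r}k+\frac{2\ell}n\Big)\le0.26+O(\epsilon^{2/3}).$$
This is below $1/2$ for small $\epsilon$. Averaging over the random bits shows that some fixed $\sigma$ makes the algorithm fail with probability at least $1/2$. ∎
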